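# Coupon Advertising Beyond One Half: Optimal Profit Maximization in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who advertises in a social network can recruit seed buyers with coupons, but every coupon reduces the profit. Tong, Wu and Du formulated the resulting profit maximization problem under the triggering model and gave a $(\frac12-\epsilon)$-approximation running in cubic time. The ratio $\frac12$ is the limit for general non-monotone submodular functions. In this paper, we show that it is not the limit for profit maximization. We give an $(\alpha^*-\epsilon)$-approximation for every triggering model, where $\alpha^*$ is an absolute constant with $\frac23\le\alpha^*<0.709$. For fixed accuracy and discount ratio, it runs in nearly linear time. Under the Unique Games Conjecture, no ratio above $\alpha^*$ can be achieved for all discount ratios. The bound $\frac23$ comes from a Gaussian rounding of a semidefinite program whose analysis does not depend on the size of the reverse samples.

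## 1 Introduction

In viral marketing, a few seed buyers start a cascade of purchases. Tong *et al.* [1] study the case where each seed receives a coupon of value $C$ for a product of price $P$. If a seed set $S$ leads to $\pi(S)$ adopters in expectation, the profit is
$$f(S)=P\cdot\pi(S)-C\cdot|S|.$$
The profit maximization (PM) problem asks for a set maximizing $f$. The function $f$ is submodular but not monotone. The main theorem of [1] combines reverse sampling with the double greedy algorithm [2] and obtains the ratio $\frac12-\epsilon$.

**Oracle vs. Samples.** No algorithm making polynomially many value queries beats $\frac12$ for all nonnegative submodular functions [3]. A reverse sample, however, reveals more than a function value. It names a user together with the users who can persuade her, and she pays the full price exactly when one of them is a seed and she is not. The samples therefore form a constraint satisfaction problem (CSP).

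**Long Samples.** A sample may contain most of the network, whereas the general theory of CSPs needs constraints of bounded size. Adding a small random fraction of the users to the seed set hits almost every long sample and loses only a small fraction of the profit. Hence the samples can be cut off at a constant size.

**This paper.** Let $r=(P-C)/P$, and let the network have $n$ users and $m$ edges. For the constant $\alpha^*$ defined in Sec. 3.3, we prove the following.

- $\frac23\le\alpha^*\le\frac98\cdot4^{-1/3}<0.709$ (Theorem 2 and Lemma 1).
- For fixed $\epsilon$, PM has an $(\alpha^*-\epsilon)$-approximation running in $\tilde O((m+n)/r^2)$ time (Theorem 3). In particular, the ratio $\frac23-\epsilon$ is achieved unconditionally.
- Under the Unique Games Conjecture, the ratio $\alpha^*+\epsilon$ is hard for every sufficiently small constant $r$ (Theorem 4).

**Organization.** Sec. 2 discusses earlier work and Sec. 3 gives the preliminaries. The rounding is presented in Sec. 4, the algorithm in Sec. 5 and the hardness result in Sec. 6. Sec. 7 concludes. The proof of Theorem 2 is in the Appendix.

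## 2 Related Work

**Influence Maximization.** The triggering model is due to Kempe *et al.* [4], and reverse sampling to Borgs *et al.* [5]. Guo *et al.* [6] stop a reverse search when it meets a prescribed seed. Seddighin [7] and Zhang [8] use capped searches to solve influence maximization in nearly linear time for every budget. Our rule of stopping at nodes of large in-degree is a variant of the ideas in [6] and [8].

**Profit Maximization.** Lu and Lakshmanan [9] and Tang *et al.* [10] also select seeds for profit, the latter by double greedy. Later work treats a general monotone submodular revenue $g$ with a modular cost $c$. With $g$ and $c$ evaluated at the optimum, Harshaw *et al.* [11] obtain $(1-1/e)g-c$, and Jin *et al.* [12] obtain $g-c-c\ln(g/c)$. Neither bound is a constant fraction of $g-c$ when $c$ is close to $g$. To our knowledge, $\frac12-\epsilon$ is the best published ratio for PM that holds for all $r$. Fotakis and Siminelakis [13] apply semidefinite programming to a different marketing model with pairwise externalities.

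**Semidefinite Programming.** We use the results of Raghavendra [14], Raghavendra and Steurer [15] and Steurer [16] as black boxes. Our constraints on two variables form Max Di-Cut [17], and constraints on three variables are studied by Zwick [18]. Following a Gaussian projection by independent coin flips is the RPR² technique of Feige and Langberg [19]. Our contribution here is the choice of the rounding function and its analysis for constraints of every size. Handling long constraints by random perturbation appears in Andersson and Engebretsen [20]. Our upper bound on $\alpha^*$ uses pairwise independence, as in Austrin and Mossel [21].

## 3 Preliminaries

### 3.1 System Model

We use the triggering-coupon (T-C) model of [1]. The network is a directed graph on a set $V$ of $n$ users. Each user $v$ independently draws a triggering set $T_v$ from a distribution on the subsets of her in-neighbors $N_v^-$. A user whose intrinsic value is below $P$ has $T_v=\emptyset$. Every seed adopts the product, and any other user $v$ adopts once $T_v$ contains an adopter. A choice of all the triggering sets is a *realization*.

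We assume that $T_v$ can be drawn in $O(1+|N_v^-|)$ time, as in the independent cascade (IC) and linear threshold (LT) models.

### 3.2 Problem Definition

As in [1], $0<r\le1$. Scaling so that $P=1$ gives
$$f(S)=r|S|+\sum_{v\notin S}\Pr[v\text{ adopts under }S].\tag{1}$$

**Problem 1 (Profit Maximization).** Given a T-C network, find $S\subseteq V$ maximizing $f(S)$.

Let $V_{opt}$ be an optimal set. Then $f(V_{opt})\ge f(V)=rn$. The accuracy $\epsilon\in(0,\frac12)$ is fixed, and the allowed failure probability is $1/N$ with $N\ge2$. The notation $\tilde O$ hides polylogarithmic factors in $n$, $N$ and $1/r$.

### 3.3 Directed Hypergraph Cut

An *arc* $(v,R)$ has a head $v$ and a nonempty set $R\not\ni v$ of tails. A set $S$ *cuts* the arc if $v\notin S$ and $R\cap S\ne\emptyset$.

**Problem 2 ($k$-Hypercut).** Given nonnegatively weighted arcs with at most $k$ tails each, find a set cutting arcs of maximum total weight.

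The *basic SDP* has a unit vector $\mathbf b_0$ and a vector $\mathbf b_u$ for each node $u$. For each arc $(v,R)$ it also has a local distribution of bits $(a_u)_{u\in R\cup\{v\}}$, subject to
$$\mathbf b_0\cdot\mathbf b_u=\mathbb E[a_u],\qquad \mathbf b_u\cdot\mathbf b_{u'}=\mathbb E[a_ua_{u'}]\qquad(u,u'\in R\cup\{v\}).$$
The *SDP value* of the arc is the probability that $a_v=0$ and $a_u=1$ for some $u\in R$. The SDP maximizes the weighted sum of these values.

Let $\alpha_k$ be the infimum of $\mathrm{opt}(I)/\mathrm{sdp}(I)$ over all instances $I$ of $k$-Hypercut, and define
$$\alpha^*=\inf_k\alpha_k.$$

For fixed $k$, Problem 2 is a Boolean CSP of bounded arity. A uniformly random set cuts at least a quarter of the weight in expectation, so additive errors translate into relative errors. The general results on CSPs then give the following.

**Theorem 1 ([14], [15], [16]).** *Fix $k$ and $\epsilon>0$.*

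*(a) There is a randomized algorithm for $k$-Hypercut that returns an $(\alpha_k-\epsilon)$-approximation with probability at least $\frac12$, in time nearly linear in the number of nodes and arcs.*

*(b) Under the Unique Games Conjecture, there are constants $c,s>0$ with $s<(\alpha_k+\epsilon)c$ such that it is NP-hard to distinguish $\mathrm{opt}\ge c$ from $\mathrm{opt}\le s$ on instances of total weight one.*

A proof of the conjecture has been announced in [22]. Only Theorem 4 depends on it.

## 4 Gaussian Rounding

Theorem 1 does not tell us whether $\alpha^*$ exceeds $\frac12$. We show that it does by the rounding in Alg. 1.

> **Algorithm 1: Gaussian Rounding**
>
> 1. **Input:** a feasible solution of the basic SDP.
> 2. Draw a standard Gaussian vector $\mathbf g$.
> 3. For each node $u$, set $x_u=\mathbf b_0\cdot\mathbf b_u$ and $X_u=0.3+x_u+\mathbf g\cdot(\mathbf b_u-x_u\mathbf b_0)$.
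> 4. Put each $u$ in $S$ independently with probability $1-\exp(-X_u^2/0.78)$.
> 5. Return $S$.

**Theorem 2.** *For every arc, with any number of tails, the probability that Alg. 1 cuts it is at least $\frac23$ of its SDP value. Consequently, $\alpha^*\ge\frac23$.*

*Proof.* See the Appendix. ∎

With this rounding function, the probability that no node of an arc is selected is a Gaussian integral. It is given exactly by a determinant and a quadratic form, and both can be bounded by assigning each outcome of the local distribution to the first node whose bit is one.

The next lemma shows that no rounding can do much better.

**Lemma 1.** $\alpha^*\le\alpha_3\le\frac98\cdot4^{-1/3}$.

*Proof.* Take all arcs with three tails on $n$ nodes, with equal weights summing to one. Let $\mathbf b_u=\frac13\mathbf b_0+\frac{\sqrt2}3\mathbf e_u$, where $\mathbf b_0$ and the $\mathbf e_u$ are orthonormal. On each arc, give probability $\frac29$ to each of the four assignments with a single one, and $\frac19$ to the all-ones assignment. This solution is feasible and has value $\frac23$.

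A set omitting a fraction $t$ of the nodes has value $t(1-t^3)+O(1/n)$. This is at most $\frac34\cdot4^{-1/3}+O(1/n)$. ∎

## 5 Reverse Sampling

### 5.1 Truncated RA Sets

Set
$$\epsilon_1=\frac\epsilon6,\qquad k=\Big\lceil\frac1{\epsilon_1}\ln\frac1{\epsilon_1}\Big\rceil,\qquad\Delta=\frac m{\epsilon_1rn},\qquad l=\Big\lceil\frac{3(n\ln2+\ln4N)}{\epsilon_1^2r}\Big\rceil.$$
Let $H$ be the set of users with in-degree larger than $\Delta$, so that $|H|\le\epsilon_1rn$. Alg. 2 generates a part of the reverse adopted-reachable (RA) set of [1].

> **Algorithm 2: Truncated RA Set**
>
> 1. Select $v\in V$ uniformly at random. If $v\in H$, return $(v,\emptyset)$.
> 2. Search backwards from $v$, drawing $T_u$ once for each expanded node $u$. Add the discovered nodes other than $v$ to a set $R$, one at a time.
> 3. Return $(v,R)$ as soon as $|R|=k$, or $R\cap H\neq\emptyset$, or the search is complete.

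For the random output $(v,R)$, define
$$f_k(S)=r|S|+n\Pr[v\notin S,\ R\cap S\ne\emptyset].$$

**Lemma 2.** *We have $f_k(S)\le f(S)$ for all $S$, and $\max_Sf_k(S)\ge(1-3\epsilon_1)f(V_{opt})$.*

*Proof.* If $R$ meets $S$, then $v$ adopts. The first claim thus follows from Eq. (1).

For the second, obtain $S'$ from $V_{opt}\cup H$ by adding each user independently with probability $\epsilon_1$. Fix $v\notin V_{opt}\cup H$ and a realization in which $v$ adopts under $V_{opt}$. The set $R$ returned for $v$ meets $V_{opt}$, or meets $H$, or has $k$ nodes. Since $v\notin R$ and $(1-\epsilon_1)^k\le\epsilon_1$, the set $S'$ cuts $(v,R)$ with probability at least $(1-\epsilon_1)^2$. Also $|S'|\ge|V_{opt}|$. Therefore
$$\mathbb E[f_k(S')]\ge(1-\epsilon_1)^2f(V_{opt})-|H|\ge(1-3\epsilon_1)f(V_{opt}).\qquad∎$$

Given $l$ independent outputs $(v_i,R_i)$ of Alg. 2, let
$$F(S)=r|S|+\frac nl\,\big|\{i:v_i\notin S,\ R_i\cap S\ne\emptyset\}\big|.$$

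**Lemma 3.** *With probability at least $1-\frac1{2N}$, we have $|F(S)-f_k(S)|\le\epsilon_1f(V_{opt})$ for all $S\subseteq V$.*

*Proof.* For fixed $S$, the $l$ indicators are independent, and their common mean is at most $\bar p=f(V_{opt})/n$. By the Chernoff bound, their average deviates from its mean by more than $\epsilon_1\bar p$ with probability at most $2\exp(-l\epsilon_1^2\bar p/3)$. As $\bar p\ge r$, this is at most $2^{-n}/(2N)$. The union bound completes the proof. ∎

### 5.2 RA-SDP Algorithm

> **Algorithm 3: RA-SDP**
>
> 1. Generate $(v_1,R_1),\dots,(v_l,R_l)$ independently by Alg. 2.
> 2. Form a $k$-Hypercut instance on $V\cup\{o\}$, where $o$ is a new node. It has an arc $(v_i,R_i)$ of weight $n/l$ whenever $R_i\ne\emptyset$, and an arc $(o,\{v\})$ of weight $r$ for each $v\in V$.
> 3. Run the algorithm of Theorem 1(a), with accuracy $\epsilon_1$, independently $\lceil\log_2(2N)\rceil$ times.
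> 4. Remove $o$ from the best set found and return the result $V^*$.

**Performance guarantee.** Removing $o$ never decreases the weight of a cut, and a set $S\subseteq V$ cuts weight exactly $F(S)$. Hence $F(V^*)\ge(\alpha^*-\epsilon_1)\max F$ with probability at least $1-\frac1{2N}$. By Lemmas 2 and 3, with probability at least $1-\frac1N$,
$$f(V^*)\ge F(V^*)-\epsilon_1f(V_{opt})\ge\big[(\alpha^*-\epsilon_1)(1-4\epsilon_1)-\epsilon_1\big]f(V_{opt})\ge(\alpha^*-\epsilon)f(V_{opt}).$$

**Running time.** Alg. 2 expands at most $k$ nodes, none of them in $H$. Line 1 therefore takes $O(m+n+lk(1+\Delta))=\tilde O((m+n)/r^2)$ time. The instance has at most $l+n=\tilde O(n/r)$ arcs, and $k$ depends only on $\epsilon$. The remaining lines thus take $\tilde O(n/r)$ time.

Together with Theorem 2, this proves our main result.

**Theorem 3.** *Fix $\epsilon\in(0,\frac12)$. On every T-C network, RA-SDP runs in $\tilde O((m+n)/r^2)$ time and, with probability at least $1-1/N$, returns $V^*$ with*
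$$f(V^*)\ge(\alpha^*-\epsilon)f(V_{opt})\ge\Big(\frac23-\epsilon\Big)f(V_{opt}).$$

**Comparison with RA-T and RA-S.** The algorithms of [1] have ratio $\frac12-\epsilon$ and a stated running time of $O(n^3)$ for fixed $\epsilon$, $r$ and $N$. Theorem 3 improves both. However, the constant inherited from Theorem 1(a) grows very quickly with $1/\epsilon$, so the gain in running time is asymptotic and we make no claim about practical speed.

## 6 Hardness

**Theorem 4.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\epsilon>0$ there is $r_0>0$ such that, for each fixed $r\in(0,r_0]$, PM has no randomized polynomial-time $(\alpha^*+\epsilon)$-approximation. This holds even when the triggering distributions are listed explicitly.*

*Proof.* By Theorem 1(b), choose $k$ and a hard pair $c,s$ with $s<(\alpha^*+\epsilon)c$. Choose a rational $\delta\in(0,1)$ with $s+(k+2)\delta<(\alpha^*+\epsilon)c$, and let $r_0=\delta^2$.

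Take a $k$-Hypercut instance with $n_0$ nodes and weights $w_e$ summing to one. Let $d_v$ be the total weight of the arcs with head $v$. The T-C network has $n_v=1+\lfloor n_0d_v\rfloor$ copies of each node $v$, hence at most $2n_0$ users. All of them have intrinsic value at least $P$.

A copy of $v$ picks at most one arc, taking $e=(v,R)$ with probability $\delta n_0w_e/n_v$. These probabilities sum to at most $\delta$. Its triggering set consists of an independent uniformly random copy of each node of $R$, and is empty if no arc is picked. As $k$ is constant, the distributions have polynomial support.

For a seed set $S$, let $p_v$ be the fraction of the copies of $v$ in $S$. Put
$$h(S)=\sum_{e=(v,R)}w_e(1-p_v)\Big(1-\prod_{u\in R}(1-p_u)\Big).$$
This is the expected weight of a random cut, so $h(S)\le\mathrm{opt}$. Equality holds when $S$ consists of all copies of an optimal set.

The expected number of non-seeds whose triggering set contains a seed is $\delta n_0h(S)$. Any other non-seed adopter has, in her triggering set, a user whose own triggering set is nonempty. The expected number of such adopters is at most $k\delta^2n_0$. Finally, $r|S|\le2\delta^2n_0$. By Eq. (1),
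$$h(S)\le\frac{f(S)}{\delta n_0}\le h(S)+(k+2)\delta.$$
If $\mathrm{opt}\ge c$, an $(\alpha^*+\epsilon)$-approximate seed set therefore has $h(S)>s$. If $\mathrm{opt}\le s$, no seed set does. Since $h(S)$ is computable in polynomial time, the two cases can be distinguished. ∎

## 7 Conclusion and Future Work

We have raised the approximation ratio of the PM problem from $\frac12$ to $\alpha^*\ge\frac23$, up to $\epsilon$, and reduced the running time to nearly linear. Under the Unique Games Conjecture, this ratio is the best possible for general triggering models and arbitrary discount ratios.

Three questions remain. We have located $\alpha^*$ only within $[\frac23,0.709)$. Our hardness result leaves room for better ratios under the IC and LT models, or when $r$ is not small. Finally, a solver designed for Alg. 1 might give a practical algorithm.

## References

[1] G. Tong, W. Wu, D.-Z. Du. Coupon advertising in online social systems: algorithms and sampling techniques. arXiv:1802.06946, 2018.

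[2] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.

[3] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[4] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[5] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[6] Q. Guo, S. Wang, Z. Wei, M. Chen. Influence maximization revisited: efficient reverse reachable set generation with bound tightened. *SIGMOD*, 2020.

[7] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[8] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

[9] W. Lu, L. V. S. Lakshmanan. Profit maximization over social networks. *ICDM*, 2012.

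[10] J. Tang, X. Tang, J. Yuan. Profit maximization for viral marketing in online social networks. *ICNP*, 2016.

[11] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. *ICML*, 2019.

[12] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, X. Xiao. Unconstrained submodular maximization with modular costs: tight approximation and application to profit maximization. *PVLDB*, 2021.

[13] D. Fotakis, P. Siminelakis. On the efficiency of influence-and-exploit strategies for revenue maximization under positive externalities. arXiv:1110.1894, 2011.

[14] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

[15] P. Raghavendra, D. Steurer. How to round any CSP. *FOCS*, 2009.

[16] D. Steurer. Fast SDP algorithms for constraint satisfaction problems. *SODA*, 2010.

[17] J. Brakensiek, N. Huang, A. Potechin, U. Zwick. Separating MAX 2-AND, MAX DI-CUT and MAX CUT. *FOCS*, 2023.

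[18] U. Zwick. Approximation algorithms for constraint satisfaction problems involving at most three variables per constraint. *SODA*, 1998.

[19] U. Feige, M. Langberg. The RPR² rounding technique for semidefinite programs. *J. Algorithms*, 2006.

[20] G. Andersson, L. Engebretsen. Better approximation algorithms for set splitting and not-all-equal SAT. *Inform. Process. Lett.*, 1998.

[21] P. Austrin, E. Mossel. Approximation resistant predicates from pairwise independence. *Comput. Complexity*, 2009.

[22] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

## Appendix: Proof of Theorem 2

Throughout the proof, let
$$\zeta=0.3,\qquad\gamma=\zeta(1+\zeta)=0.39,\qquad\eta=\frac{\zeta^2}\gamma=\frac3{13},\qquad B=\frac{(1+\zeta)^2}\gamma=\frac{13}3,$$
$$\phi(z)=\frac z{z+\gamma},\qquad\psi(u)=\frac1u-1+\ln u,\qquad A_1(w)=\ln\Big(1+\frac{Bw}{1+\eta w}\Big)=\ln\frac{39+178w}{39+9w}.$$
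The functions $\phi$ and $A_1$ are concave. The function $\psi$ is decreasing and convex on $(0,1]$.

### A.1 The Cut Probability

Fix an arc and its local distribution. Let $a_0$ be the bit of the head and $a_1,\dots,a_k$ the bits of the tails. Put $x=\mathbb E[a_0]$, $W=1-x$ and
$$z_i=\Pr[a_i=1,\ a_0=\dots=a_{i-1}=0]\qquad(i\ge1).$$
Order the tails greedily, so that $z_1\ge z_2\ge\cdots$. The SDP value of the arc is $w=\sum z_i$, and all bits vanish with probability $\mu=W-w$. We may assume $w>0$. We may also delete the tails with $z_i=0$, as this cannot increase the cut probability.

Let $q(x)$ be the probability that the head is not selected, and let $Q$ be the probability that no node of the arc is selected. We must show that
$$Q\le q(x)-\tfrac23w.\tag{2}$$

The Gaussian vector $X$ of the arc has the same mean $\xi$ and covariance $\Sigma$ as $a+\zeta\mathbf 1$. Hence
$$Q=\mathbb E\,e^{-|X|^2/(2\gamma)}=\det(I+\Sigma/\gamma)^{-1/2}\exp\big(-\tfrac12\xi^{\mathsf T}(\gamma I+\Sigma)^{-1}\xi\big).$$
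Define $D=\det(I+(\Sigma+\xi\xi^{\mathsf T})/\gamma)$ and $\Gamma=1+\xi^{\mathsf T}(\gamma I+\Sigma)^{-1}\xi$. Since $D=\Gamma\det(I+\Sigma/\gamma)$,
$$-2\ln Q=\ln D+\psi(1/\Gamma).\tag{3}$$
Maximizing first over $\rho$ and then over $y$ shows that
$$\Gamma=\max_{\rho,y}\Big\{2\Big(\rho+\zeta\sum_{i\ge0}y_i\Big)-\mathbb E(\rho-y\cdot a)^2-\gamma|y|^2\Big\}.\tag{4}$$

For the head alone, Eq. (3) reads
$$-2\ln q(x)=\ln D_0+\psi(u_0),\qquad D_0=\tfrac{160}{39}(x+0.3),\qquad u_0=\frac{1.3-x}{1.6}.\tag{5}$$
Setting $y_1=\dots=y_k=0$ in Eq. (4) gives $1/\Gamma\le u_0$.

### A.2 The Determinant

Write $U_i=\sum_{j>i}z_j$ and
$$A(z)=\sum_{i\ge1}\ln\Big(1+\frac{Bz_i+\eta U_i+\eta i\,z_iU_i/\gamma}{1+\eta i(z_i+U_i)}\Big).$$

**Lemma 4.** *We have $\ln D\ge\ln D_0+A(z)$. Moreover, $A$ is concave and $A(0)=0$.*

*Proof.* Taking successive Schur complements gives $D=D_0\prod_{i\ge1}(1+\delta_i/\gamma)$, where
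$$\delta_i=\min_{c\in\mathbb R^i}\ \mathbb E\Big(a_i+\zeta-\sum_{j<i}c_j(a_j+\zeta)\Big)^2+\gamma|c|^2.$$
Put $\theta=\zeta(1-\sum c_j)$. Restrict the expectation to the event $a_0=\dots=a_{i-1}=0$, and use $|c|^2\ge(\sum c_j)^2/i$. This yields
$$\delta_i\ge\min_\theta\Big\{z_i(1+\theta)^2+U_i\theta^2+\frac{(\zeta-\theta)^2}{\eta i}\Big\}.$$
The minimum equals $\gamma$ times the $i$-th fraction in $A(z)$. As a minimum of affine functions of $z$, it is concave. ∎

**Lemma 5.** *If $z_1\ge\dots\ge z_k>0$ and $w=\sum z_i\le1$, then*
$$A(z)\ge A_1(w)+\tfrac43\Big(\sum_i\phi(z_i)-\phi(w)\Big)\ge A_1(w).$$

*Proof.* The second inequality holds because $\phi$ is subadditive. For the first, take $i=k-1,\dots,1$ in turn and merge the last two entries of $(z_1,\dots,z_i,U_i)$. The process ends with the single entry $w$, for which $A=A_1(w)$. It suffices to show that no merge increases $A-\frac43\sum\phi$.

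Write $z=z_i$, $z'=U_i$, $s=z+z'$ and $e=\eta i$. The ordering gives $iz+z'\le1$. The terms of index below $i$ do not change. Expanding the other terms shows that the merge decreases $A$ by $\ln(1+zz'/\kappa)$, where
$$\kappa=\frac{1+(e+B)s}{K},\qquad K=\frac\eta z+\frac e\gamma+B\,\frac{B+e+ez'/\gamma}{1+(e+\eta)z'}.$$
It decreases $\sum\phi$ by
$$\frac{zz'(2\gamma+s)}{(\gamma+z)(\gamma+z')(\gamma+s)}.$$
Since $\ln(1+t)\ge2t/(2+t)$ for $t\ge0$, it is enough to prove
$$\kappa+\frac{zz'(\gamma-s)}{4(2\gamma+s)}\le J(s):=\frac{3\gamma}4\Big(s+\frac{\gamma^2}{2\gamma+s}\Big).\tag{6}$$

The second term on the left is nonpositive for $s\ge\gamma$. As $zz'\le s^2/4$, it is always at most $\gamma^2/216<0.00071$. The AM–GM inequality gives $J(s)\ge0.0534+0.2516s$, and the tangent at $s=1$ gives $J(s)\ge0.039+0.278s$. So Eq. (6) follows from either of

- (i) $\kappa\le0.0525+0.2516s$;
- (ii) $s\ge0.6$ and $\kappa\le0.039+0.278s$.

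**Case 1** ($i=1$). The last term of $K$ is convex in $z'$. Its tangent at $z'=0.7$, followed by AM–GM, gives
$$K\ge\frac\eta z+19.52-3.75z'=\Big(\frac\eta z+3.75z\Big)+19.52-3.75s\ge21.38-3.75s.$$
Thus $\kappa\le(1+4.565s)/(21.38-3.75s)$. For $s\le0.6$ this implies (i). On $[0.6,1]$ the bound is convex, with end values below $0.196$ and $0.316$, which implies (ii).

**Case 2** ($i\ge2$). We have $\eta/z\ge e/(1-z')$. The last term of $K$ increases with $e$, since its derivative has numerator $B(1-10z'/13)^2$. Hence $K\ge K_2(z')+(1+1/\gamma)(e-2\eta)$, where
$$K_2(z')=\frac6{13(1-z')}+\frac{200}{169}+\frac{187/9+200z'/39}{1+9z'/13}.$$
The function $K_2$ is convex, with $K_2(\frac23)>19.123$ and $-0.18<K_2'(\frac23)<0$. So $K_2\ge19.06$ on $[0,1)$, and
$$\kappa\le\max\Big\{\frac{1+4.795s}{19.06},\ \frac s{1+1/\gamma}\Big\}.$$
As $s\le1$, this implies (i). ∎

Now scale $z$ up to $\hat z=zW/w$, which has sum $W$. Define
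$$Y=\sum_i\phi(\hat z_i),\qquad\hat A=A_1(W)+\tfrac43\big(Y-\phi(W)\big).$$
Since $\phi(W)\le Y\le W/\gamma$, we can write $Y=W/(\gamma+W\tau)$ with $\tau\in[0,1]$. By concavity $A(z)\ge(w/W)A(\hat z)$, so Lemmas 4 and 5 give
$$\ln D\ge\ln D_0+(1-\mu/W)\hat A.\tag{7}$$

### A.3 The Quadratic Form

We bound $\Gamma$ by choosing a point in Eq. (4). A *test* is a triple $(\rho,d,p)$ of positive numbers. It determines
$$\sigma=p/Y,\qquad y_0=\rho-d,\qquad y_i=\sigma\phi(\hat z_i)\ \ (i\ge1),\qquad M=\rho+\zeta(\rho-d+p).$$
The test is *admissible* if $p\le2d\le2\rho$ and $p+y_i\le2\rho$ for all $i\ge1$.

Consider an admissible test, and suppose that $i\ge0$ is the first index with $a_i=1$. Then $y_i\le y\cdot a\le2\rho-y_i$, so $(\rho-y\cdot a)^2\le(\rho-y_i)^2$. Using the best multiple of $(\rho,y)$ in Eq. (4), we obtain
$$1/\Gamma\le u(\mu),\tag{8}$$
where $u(t)=\mathcal E(t)/M^2$ and
$$\mathcal E(t)=xd^2+\gamma(\rho-d)^2+\gamma\sum_{i\ge1}y_i^2+\Big(1-\frac tW\Big)\sum_{i\ge1}\hat z_i(\rho-y_i)^2+t\rho^2.$$
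The function $u$ is affine, with slope
$$\nu=\frac1{WM^2}\sum_{i\ge1}\hat z_i(2\rho y_i-y_i^2)\ge0.$$
From $\sum(\hat z_i+\gamma)\phi(\hat z_i)^2=\sum\hat z_i\phi(\hat z_i)=W-\gamma Y$, we get
$$\begin{aligned}\mathcal E(0)-xd^2-\gamma(\rho-d)^2&=W(\rho-\sigma)^2+\gamma\sigma(2\rho-\sigma)Y\\&=W(\rho-p\tau)^2+\gamma p^2\tau.\end{aligned}\tag{9}$$

Put $G(x)=\ln D_0+A_1(W)$ and $G_1(x)=G(x)-\frac43\phi(W)$. Clearly $G$ is concave. So is $G_1$, because
$$G_1''=\Big[\frac1{(W+13/3)^2}-\frac1{(x+0.3)^2}\Big]+\Big[\frac{1.04}{(W+\gamma)^3}-\frac1{(W+39/178)^2}\Big]$$
and, by AM–GM, $(W+\gamma)^3\ge\frac{27}4(\gamma-\frac{39}{178})(W+\frac{39}{178})^2>1.15\,(W+\frac{39}{178})^2$.

Let $L$ be the piecewise linear function given by Table 1.

**Table 1.** Breakpoints of $L$, with the values of $G_1$ to five decimals.

| $x$ | 0 | 0.25 | 0.35 | 0.5 | 0.6 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|---|
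| $L$ | 3.66 | 4.075 | 4.075 | 3.95 | 3.84 | 3.84 | 4.02 | 4.34 |
| $G_1$ | 0.75710 | 1.26379 | 1.38566 | 1.51867 | 1.58159 | 1.65840 | 1.67498 | 1.67398 |

**Lemma 6.** *There is an admissible test such that*

*(a) $\ln D_0+\hat A+\psi(u(0))\ge L(x)$;*

*(b) $\nu\le25/52$;*

*(c) $u(W)\le u_0$.*

*Proof.* For $x\le0.6$, take $\rho$ and $\sigma$ from Table 2, and set $p=\sigma Y$ and $d=\frac\sigma2\max\{Y,0.74\}$. These tests are admissible, since $\phi(\hat z_i)<0.72$ and $\sigma(Y+0.72)\le2\rho$ in each row. For $x>0.6$, take the test from Table 3. These tests are admissible, since $y_i\le p\le2d\le\rho$.

**Table 2.** Tests for $x\le0.6$. The last five columns give the smaller value of $\Theta$, defined below, at the two ends of the range of $Y$, rounded down.

| Range of $Y$ | $\rho$ | $\sigma$ | $\lambda$ | $x=0$ | $0.25$ | $0.35$ | $0.5$ | $0.6$ |
|---|---|---|---|---|---|---|---|---|
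| $[\phi(W),0.74]$ | 3.13 | 3.55 | 0.77 | 3.880 | 4.084 | 4.084 | 4.032 | 3.971 |
| $[0.74,0.95]$ | 2.85 | 3.20 | 0.76 | 3.817 | 4.081 | 4.097 | 3.981 | 3.878 |
| $[0.95,1.2]$ | 2.50 | 2.60 | 0.73 | 3.849 | 4.079 | 4.091 | 3.962 | 3.848 |
| $[1.2,1.4]$ | 2.30 | 2.16 | 0.71 | 3.872 | 4.084 | 4.088 | 4.003 | 3.905 |
| $[1.4,1.7]$ | 2.00 | 1.65 | 0.67 | 3.776 | 4.080 | 4.120 | 4.132 | 4.113 |
| $[1.7,2.6]$ | 1.75 | 1.05 | 0.61 | 3.670 | 4.130 | 4.233 | 4.338 | 4.382 |

**Table 3.** Tests for $x>0.6$. The last two columns give, at each end of the range of $x$, the smaller value of $\Theta'$ at the two ends of the range of $\tau$, rounded down.

| Range of $x$ | Range of $\tau$ | $\rho$ | $d$ | $p$ | $\lambda$ | $\theta$ | Left end | Right end |
|---|---|---|---|---|---|---|---|---|
| $[0.6,0.8]$ | $[0,0.5]$ | 2.60 | 1.05 | 2.10 | 0.72 | 2.2 | 3.871 | 3.972 |
| $[0.6,0.8]$ | $[0.5,1]$ | 3.00 | 0.90 | 1.75 | 0.75 | 1.6 | 3.871 | 4.049 |
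| $[0.8,0.9]$ | $[0,1]$ | 3.25 | 0.85 | 1.55 | 0.77 | 2.2 | 3.887 | 4.131 |
| $[0.9,1]$ | $[0,1]$ | 3.75 | 1.00 | 1.10 | 0.80 | 2.2 | 4.044 | 4.375 |

**Part (a).** For $\lambda\in(0,1)$ we have $\psi(u)\ge\lambda/u+\ln(1-\lambda)$. Also $1/u(0)\ge2M-\mathcal E(0)$. So the left side of (a) is at least
$$\Theta=G_1(x)+\tfrac43Y+\lambda\big(2M-\mathcal E(0)\big)+\ln(1-\lambda).$$

For Table 2, use the first form of Eq. (9). In rows 2–6, $\Theta$ is concave in $x$ for fixed $Y$, and concave in $Y$ for fixed $x$. In row 1, $\Theta$ is $G_1(x)$ plus an affine function of $(x,Y)$ whose $Y$-coefficient is $0.084\ldots>0$. It is therefore smallest at $Y=\phi(W)$, where it is concave in $x$.

For Table 3, use the second form of Eq. (9). Let $\Theta'$ be obtained by replacing the term $\frac43Y$ with its lower bound $\frac43\theta W\big(2-\theta(\gamma+W\tau)\big)$. Then $\Theta'$ is concave in each of $x$ and $\tau$.

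In every row it thus suffices to compare with $L$ at the breakpoints of $L$ and at the ends of the range of $Y$ or $\tau$. These are the tabulated values, and each exceeds the corresponding value of $L$.

**Part (b).** For all real $c,t,y$,
$$(c\rho+ty)^2-c(c+2t)(2\rho y-y^2)=(c\rho-(c+t)y)^2\ge0.$$
Every test above has $d\le0.42\rho$ or $p=2d$. Since $p\ge y_i$, the first alternative gives $M\ge1.174\rho+0.3y_i$, and the second gives $M\ge1.3\rho+0.15y_i$. In both cases $M^2\ge2.08(2\rho y_i-y_i^2)$. Hence $\nu\le1/2.08=25/52$.

**Part (c).** For Table 2, put $v=d/\rho$. Since $\gamma\phi(z)^2\le z/4$ and $\sigma\le1.135\rho$, it suffices to show
$$1.323W+xv^2+\gamma(1-v)^2\le u_0(M/\rho)^2.$$
Both sides are affine in $x$, so we check $x=0$ and $x=0.6$.

In row 1, $0.419<v<0.42$, and $Y\ge\phi(0.4)$ gives $M/\rho>1.346$. The two checks are $1.46<1.47$ and $0.77<0.79$. In rows 2–6, $M/\rho=1.3+0.3v$ with $v\in[0.41,0.78]$. The left side minus the right side is convex in $v$, and it is below $-0.1$ at all four corners.

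For Table 3, the Cauchy–Schwarz inequality gives
$$Y^2\le W\sum_i\frac{\hat z_i}{(\hat z_i+\gamma)^2}=\frac W\gamma\Big(Y-\sum_i\phi(\hat z_i)^2\Big),$$
that is, $\sum_{i\ge1}y_i^2\le p^2\tau$. It therefore suffices that
$$u_0M^2-W\rho^2-xd^2-\gamma(\rho-d)^2-\gamma p^2\tau\ge0.$$
This expression is affine in $(x,\tau)$. In each row its minimum is at the largest $x$ and $\tau$, and the four minima exceed $0.23$, $0.03$, $0.02$ and $0.08$. ∎

### A.4 The Head

**Lemma 7.** *On $[0,1]$ we have $q(x)-\frac23(1-x)\ge e^{-L(x)/2}$. On $[0,\frac12]$ we have $q(x)\ge0.875-1.133x$.*

*Proof.* Put $t=(x+0.3)/(1.3-x)$. By Eq. (5),
$$q(x)=\sqrt{\frac\gamma{(x+0.3)(1.3-x)}}\;e^{-t/2},\qquad q'(x)=-\frac{1+t^2}{2(x+0.3)}\,q(x).$$
Thus $-q'$ is a constant multiple of $(1+t)^2(1+t^2)t^{-3/2}e^{-t/2}$, and $q''$ has the sign of $t^4-4t^3+3$. So there is $x^*\in(0.9,1)$ such that $q$ is convex on $[0,\frac12]$, concave on $[\frac12,x^*]$ and convex on $[x^*,1]$.

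The tangent at $x=0.08$, where $q=0.78491\ldots$ and $q'=-1.13298\ldots$, gives the second claim.

For the first claim, let $b(x)=q(x)-\frac23(1-x)$. Between consecutive breakpoints $e^{-L/2}$ is convex. It therefore lies below the piecewise linear function $\ell$ whose values at the eight breakpoints are
$$0.1605,\quad0.1304,\quad0.1304,\quad0.1388,\quad0.1467,\quad0.1467,\quad0.1340,\quad0.1142.$$
We show that $b\ge\ell$. On the first three intervals $b$ is convex, and the following tangents lie above $\ell$ at both ends.

| Interval | Tangent point | $b$ | $b'$ |
|---|---|---|---|
| $[0,0.25]$ | 0.20 | 0.137551 | −0.14283 |
| $[0.25,0.35]$ | 0.31 | 0.130544 | −0.00116 |
| $[0.35,0.5]$ | 0.40 | 0.133298 | 0.05530 |

At $x=0.5,\ 0.6,\ 0.8,\ 0.9,\ 1$, the values of $b$ exceed $0.1401,\ 0.1470,\ 0.1469,\ 0.1344,\ 0.1145$, respectively. Concavity then gives $b\ge\ell$ on $[0.5,0.9]$.

On $[x^*,1]$ we have $b'\le b'(1)<-0.2<\ell'$. So $b-\ell$ decreases there and is nonnegative. Concavity covers the remaining interval $[0.9,x^*]$. ∎

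### A.5 Completing the Proof

Lemmas 6(a) and 7 prove Eq. (2) when $\mu=0$. We extend it to all $\mu$ by convexity. Fix the test of Lemma 6. For $\beta,\nu'\ge0$, define
$$\Phi(t)=\exp\Big(-\tfrac12\big[\ln D_0+\hat A-\beta t+\psi(u(0)+\nu't)\big]\Big).$$
With $g=1/(u(0)+\nu't)$,
$$4\Phi''/\Phi=\big(\beta+\nu'(g^2-g)\big)^2-\nu'^2(4g^3-2g^2).$$
Moreover $3.5+g^2-g>0$ and
$$(3.5+g^2-g)^2-4g^3+2g^2=g^2(g-3)^2+(g-3.5)^2\ge0.$$
Hence $\Phi$ is convex whenever $\beta\ge3.5\nu'$. Note that $3.5\cdot\frac{25}{52}<1.683$.

Let $\Lambda(t)=q(x)-\frac23(W-t)$, so that Eq. (2) reads $Q\le\Lambda(\mu)$. By Lemmas 6(a) and 7, $\Phi(0)\le\Lambda(0)$.

**Case 1** ($\hat A\ge1.683W$). Take $\beta=\hat A/W$ and $\nu'=\nu$. Then $\Phi$ is convex by Lemma 6(b). Lemma 6(c) gives $u(\mu)\le u(W)\le u_0<1$. So Eqs. (3), (7) and (8) give $Q\le\Phi(\mu)$, and Eq. (5) gives $\Phi(W)\le q(x)=\Lambda(W)$. By convexity, $\Phi(\mu)\le\Lambda(\mu)$.

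In the remaining cases $A_1(W)\le\hat A<1.683W$. Since $A_1(W)/W$ is decreasing and $A_1(0.82)/0.82>1.686$, this forces $x<0.18$. By Lemma 7,
$$\Lambda(\tfrac12)\ge0.5416-0.4664x>0.4576.\tag{10}$$

**Case 2** ($\hat A<1.683W$ and $\mu\ge\frac12$). Here $w\le\frac12-x$. Put $c=2/(3\Lambda(\mu))$. By Eq. (10), $c\le1.457$ and $cw\le0.616$. Therefore
$$\Big(\frac{q(x)}{\Lambda(\mu)}\Big)^2=(1+cw)^2\le1+3.82w\le1+\frac{169w}{39+9w}=e^{A_1(w)}.$$
Lemmas 4 and 5, together with $1/\Gamma\le u_0$, give $Q\le q(x)e^{-A_1(w)/2}\le\Lambda(\mu)$.

**Case 3** ($\hat A<1.683W$ and $\mu<\frac12$). Take $\beta=1.683$ and $\nu'=25/52$, so that $\Phi$ is convex. As $\ln D_0<0.68$, Lemma 6(a) gives $\psi(u(0))>1$, and hence $u(0)<\frac12$. The argument of $\psi$ in $\Phi$ thus stays below one on $[0,\frac12]$. Since $\beta\ge\hat A/W$ and $\nu'\ge\nu$, we again have $Q\le\Phi(\mu)$. It remains to prove $\Phi(\frac12)\le\Lambda(\frac12)$.

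The tangent of $G$ at $0.12$ gives $G(x)\le1.773+1.663x$, and $\psi(0.23)<1.879$. Thus $G(x)+\psi(0.23)\le3.66+1.66x=L(x)$. By Lemma 6(a),
$$\psi(0.23)-\psi(u(0))\le\hat A-A_1(W).$$
This inequality remains true when $25/104$ is added to both arguments of $\psi$. Indeed, if $u(0)\le0.23$, the left side stays nonpositive. Otherwise it can only decrease, because $\psi$ is convex. Consequently,
$$-2\ln\Phi(\tfrac12)\ge G(x)-0.8415+\psi(0.4704)\ge G(x)-0.47.$$

The right side is concave in $x$, and exceeds $1.24$ at $x=0$ and $1.59$ at $x=0.18$. The convex function $-2\ln(0.5416-0.4664x)$ is below $1.23$ and $1.57$ at these two points. By Eq. (10), $\Phi(\frac12)\le\Lambda(\frac12)$, and convexity gives $Q\le\Lambda(\mu)$.

This proves Eq. (2) in all cases. Summing over the arcs gives $\mathrm{opt}(I)\ge\frac23\,\mathrm{sdp}(I)$ for every instance $I$, so $\alpha^*\ge\frac23$. ∎
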